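\documentclass[letterpaper,journal]{IEEEtran}
\usepackage{amsmath,amsfonts}
\usepackage{stfloats}
\usepackage[hidelinks]{hyperref}
\usepackage{cite}
\usepackage[british]{babel}

\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{ex}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\SD}{\operatorname{SD}}

\begin{document}

\title{Private Randomness Agreement\\ When Every Relay Leaks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study key agreement over $n$ disjoint relay paths and a public, authenticated channel when no relay keeps its data entirely secret. A computationally unbounded adversary controls a fixed set of $t$ paths, and before the key is used it obtains $\ell$ adaptively chosen classical bits from every other relay. Forwarding then loses $\ell$ bits per relay. We show that this loss need not accumulate. If each link carries $N$ bits and each relay can erase one short value, then for every $t<n$ there is a statistically secure protocol producing $N-O(\ell)$ key bits per honest path, up to a term logarithmic in $N$, the network size, and the inverse error. The loss $O(\ell)$ is optimal up to a constant factor. Without erasures, but with links between the paths, we obtain a loss of $O((t+1)\ell)$ for $t\leq n-2$, and show that $t=n-1$ is impossible. In this second model, a chosen message can have at most $(n-t-1)N+O(1)$ bits even for $\ell=1$. Hence, at small leakage rates, random keys have a strictly higher rate than messages.
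\end{abstract}

\section{Introduction}
The key rate of a direct quantum link decays exponentially with its length~\cite{PLOB}. Quantum key distribution (QKD) networks therefore cover long distances using chains of relays, each of which handles the key material in the clear. The usual protection against dishonest relays is to spread the key over $n$ disjoint paths~\cite{Salvail,RSV}. Private message transmission (PMT) does so when a majority of the paths are honest~\cite{DDWY}. Christensen and Popovski~\cite{CP} observed that QKD users have a public, authenticated channel and only need a random key. They called the resulting problem \emph{private randomness agreement} (PRA), and solved it with $t=n-1$ corrupted paths. For message transmission with a public channel, see also~\cite{FW,Shi}.

All of these solutions need at least one path about which the adversary learns nothing. This assumption becomes harder to justify as the paths grow. Suppose that each link provides $N$ bits, and that each honest relay leaks $\ell$ bits through a side channel or a covert channel. Different relays can leak different parts of the data that they forward, so after $N/\ell$ relays nothing is left for privacy amplification to extract. Thus, any positive leakage rate $\rho=\ell/N$ brings back a limit on the distance.

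In this work, we remove that limit at a cost proportional to the leakage of a \emph{single} relay. We consider statistical security against adaptive, classical leakage that ends before the key is used. If each relay can erase one short value during the protocol, we show that the optimal key rate $C$, in units of $N$ and as $N\to\infty$, satisfies
\begin{equation}\label{eq:main}
  (n-t)(1-384\rho)\leq C\leq (n-t)(1-2\rho)
\end{equation}
for every $t<n$, every $\rho\leq 1/2$, and every number $L\geq 2$ of relays per path. If the relays cannot erase, but corresponding relays on different paths share low-rate links, we achieve the rate $(n-t)(1-192(t+4)\rho)$ for $t\leq n-2$, and show that $t=n-1$ is impossible. The protocols are explicit, and a relay processes the key by multiplying $2\times2$ matrices. We have not optimised the constants.

The closest earlier work concerns secrets stored on leaking devices~\cite{DDV}. The shares of such a secret can be refreshed under continual leakage using computational assumptions~\cite{DLWW}, a leak-free component~\cite{DF11}, or many separately leaking components~\cite{GR}. Most recently, Dziembowski and Faust~\cite{DF26} and Kazana~\cite{Kazana} analysed matrix refreshing between two leaking parties. The idea that refreshing stops leakage from accumulating comes from this literature. Our contribution is that the refreshing can use a vanishing fraction of each link as $\rho\to0$. Storage schemes protect every fixed secret, and we prove that without erasures any protocol with such a guarantee has rate at most $n-t-1$, even if a single bit is leaked. On two honest paths, for instance, such protocols have rate at most $1$, whereas our rate approaches $2$. The distinction made in~\cite{CP} between a random key and a chosen message is therefore essential here.

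Our protocols view the key as an element of $\mathrm{SL}_2(\mathbb{F}_q)$, masked from the left and from the right by generators of an expander graph. The relays take turns replacing the two masks. Group products were used against leakage by Miles and Viola~\cite{MV} and Gowers and Viola~\cite{GV}, short expander masks appear in entropic security~\cite{DS}, and the commuting left and right steps are those of a left-right Cayley complex~\cite{DELLM}. The difficulty in the analysis is that the masks are far shorter than the key. Each relay thus has almost full information about the key, and the total leakage may be much longer than the key itself.

\section{Problem definition}\label{sec:def}
Alice and Bob are joined by $n$ vertex-disjoint paths with $L\geq1$ relays each. We write $(i,j)$ for the $j$'th relay on path $i$, and let $(i,0)$ denote Alice and $(i,L+1)$ denote Bob. The nodes with the same $j$ form a \emph{layer}. Every link is a private, authenticated channel carrying at most $N$ bits in total over its two directions. Alice and Bob also share a public, authenticated channel. Communication is synchronous and follows a fixed schedule, and the nodes have independent private randomness. All logarithms are binary.

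The adversary $\mathcal{A}$ is computationally unbounded. Before the protocol starts, it corrupts at most $t<n$ paths, and it has full control of the relays on these. It may also make $\ell\geq1$ \emph{queries} to each of the remaining relays. A query is an arbitrary Boolean function, and the answer is its value on the \emph{memory} of the relay, meaning everything that the relay has sampled, received, or sent, and not erased. Queries are adaptive. They may be made in any order and at any time, including after the last message of the protocol. Alice and Bob do not leak.

We consider two models. In the \emph{erasure model}, there are no further links, and the protocol may instruct the relays to erase data. In the \emph{cross-linked model}, nothing is erased, but any two relays in the same layer share a link.

\begin{defi}\label{defi:secure}
Let Alice and Bob output $k_A,k_B\in\{0,1\}^b$, let $V$ be the final view of $\mathcal{A}$, and let $U\in\{0,1\}^b$ be uniform and independent of $V$. A PRA protocol is \emph{$(\varepsilon,\delta)$-secure} if, for every $\mathcal{A}$,
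\begin{equation*}
  \SD\big((k_A,V),(U,V)\big)\leq\varepsilon
  \quad\text{and}\quad
  \Pr[k_A\neq k_B]\leq\delta,
\end{equation*}
where $\SD$ denotes statistical distance.
\end{defi}

Note that the queries cannot depend on any later use of the key. In other words, the leakage must end before the key is used. Proposition~\ref{prop:message} shows that our rates in the cross-linked model require this.

The following toy protocol illustrates why the problem is not solved by adding fresh masks along the way.

\begin{ex}\label{ex:additive}
Consider a single path in the erasure model. Node $j$ samples a mask $s_j$ and sends it to both neighbours, after which each relay erases its own mask. Alice then chooses a bit string $K$, and the link from node $j$ to node $j+1$ carries $K\oplus s_j\oplus s_{j+1}$. Relay $j$ can do its part, since it knows $s_{j-1}$ and $s_{j+1}$, and it only learns $K\oplus s_j$.

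However, $\mathcal{A}$ can query a bit of $s_j$ before the erasure and the same bit of $K\oplus s_j$ afterwards. Each relay thereby reveals $\lfloor\ell/2\rfloor$ new bits of $K$, regardless of how the masks are distributed.
\end{ex}

\section{Bounding the key length}\label{sec:bounds}
The bounds in this section use a standard observation on two-party protocols, cf.~\cite{Maurer}. Let the corrupted relays follow the protocol, let $Y$ be the traffic on the $n$ links between two consecutive layers, and let $P$ be the public transcript. Conditioned on $(Y,P)$, the randomness on Alice's side of the cut is independent of that on Bob's side, and so $k_A$ and $k_B$ are independent. Hence, the most likely value $f(Y,P)$ of $k_A$ satisfies
\begin{equation}\label{eq:guess}
  \Pr[f(Y,P)=k_A]\geq\Pr[k_B=k_A]\geq1-\delta.
\end{equation}
Anyone who knows $P$ and all but $r$ bits of $Y$ can therefore compute a list of at most $2^r$ strings that contains $k_A$ with probability at least $1-\delta$. Below, we assume $\varepsilon+\delta<1$ and put $c=-\log(1-\varepsilon-\delta)$.

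\begin{prop}\label{prop:upper}
Consider an $(\varepsilon,\delta)$-secure protocol in either model.
\begin{enumerate}
  \item If $L\geq2$ and $2\ell\leq N$, then $b\leq(n-t)(N-2\ell)+c$.
  \item If the relays merely forward data along their paths, then $b\leq(n-t)\max\{N-L\ell,0\}+c$.
\end{enumerate}
\end{prop}
\begin{IEEEproof}
The adversary observes $t$ paths. For the first claim, it obtains $2\ell$ distinct bits of each remaining link between layers $1$ and $2$ by querying both endpoints. For the second, all relays on a path see the same traffic, so it obtains $L\ell$ bits of this traffic or all of it. In each case, let $r$ be the number of bits of $Y$ still unknown. The list contains $k_A$ with probability at least $1-\delta$, and it contains $U$ with probability at most $2^{r-b}$. Thus $1-\delta-\varepsilon\leq2^{r-b}$.
\end{IEEEproof}

We say that a protocol \emph{transmits $b$-bit messages} with errors $(\varepsilon,\delta)$ if the following holds for every adversary. For each input $x\in\{0,1\}^b$ of Alice, Bob outputs $x$ except with probability $\delta$, and the views of the adversary for any two inputs are within statistical distance $\varepsilon$. Such a protocol may use the public channel.

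\begin{prop}\label{prop:message}
The following holds in the cross-linked model, even if $\mathcal{A}$ makes only one query in total.
\begin{enumerate}
  \item If $t=n-1$, then any $(\varepsilon,\delta)$-secure PRA protocol with $b\geq1$ has $\varepsilon+\delta\geq1/2$.
  \item Any protocol transmitting $b$-bit messages with errors $(\varepsilon,\delta)$ has $b\leq(n-t-1)N+c$.
\end{enumerate}
\end{prop}
\begin{IEEEproof}
We use the cut between layers $0$ and $1$. The adversary observes $t$ paths and, after the last message, queries an honest relay in layer $1$. The answer can be any Boolean function of $P$ and the traffic on $t+1$ links of the cut.

If $t=n-1$, it asks for the first bit of $f(Y,P)$. By~\eqref{eq:guess}, the answer equals the first bit of $k_A$ with probability at least $1-\delta$, while it equals that of $U$ with probability $1/2$.

For the second claim, define $f$ with respect to a uniform input. The query has access to a list $\Lambda$ of size at most $2^{(n-t-1)N}$. Let $p(x',x)$ be the probability that $x'\in\Lambda$ when the input is $x$. Privacy against the adversary who asks whether $x'\in\Lambda$ gives $p(x',x')\leq p(x',x)+\varepsilon$. Averaging over independent, uniform $x$ and $x'$ yields $1-\delta\leq2^{(n-t-1)N-b}+\varepsilon$.
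\end{IEEEproof}

\section{Relaying a group element}\label{sec:group}
We now show that the protocol in Example~\ref{ex:additive} becomes secure when addition is replaced by left and right multiplication in a suitable group. Let $G$ be a finite group and $S\subseteq G$ a set of \emph{masks}. Write
\begin{equation*}
  v\ast_jK=\begin{cases}vK&\text{if $j$ is odd,}\\ Kv&\text{if $j$ is even.}\end{cases}
\end{equation*}
Given $K\in G$ and $s_0,\ldots,s_{L+1}\in S$, the links of a path will carry $X_0=s_1Ks_0$, $X_1=s_1Ks_2$, $X_2=s_3Ks_2$, and so on. That is, relay $j$ computes
\begin{equation}\label{eq:update}
  X_j=\begin{cases}X_{j-1}s_{j-1}^{-1}s_{j+1}&\text{if $j$ is odd,}\\[2pt]
  s_{j+1}s_{j-1}^{-1}X_{j-1}&\text{if $j$ is even.}\end{cases}
\end{equation}
Both $X_{j-1}$ and $X_j$ are functions of $s_j\ast_jK$, $s_{j-1}$, and $s_{j+1}$. The leakage is captured by the following game.

\begin{defi}\label{defi:game}
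In the \emph{leakage game} with budget $\ell$, the elements $K\in G$ and $s_0,\ldots,s_{L+1}\in S$ are uniform and independent. Each position $j\in\{1,\ldots,L\}$ has
\begin{itemize}
  \item a \emph{mask view} $(s_{j-1},s_j,s_{j+1})$, and
  \item a \emph{key view} $(s_j\ast_jK,s_{j-1},s_{j+1})$.
\end{itemize}
A player makes adaptive queries in any order, at most $\ell$ for each position. Each query is a Boolean function of one view. Once, before the first query to a key view, the player may choose permutations $\pi_j$ of $S$, whereupon each $s_j$ is replaced by $\pi_j(s_j)$.
\end{defi}

The permutations are only needed for the cross-linked model. In this section, all expectations, inner products, and norms $\|\cdot\|_1$, $\|\cdot\|_2$ of functions refer to the uniform probability measure.

For $\Phi\colon G\times S\to\mathbb{R}$, let $\gamma(\Phi)$ be the least $\gamma$ such that $\Phi(x,u)=\langle\alpha(x),\beta(u)\rangle$ for Euclidean vectors with $\|\alpha(x)\|\leq1$ and $\|\beta(u)\|\leq\gamma$. This is the factorisation norm known from communication complexity~\cite{LS}. We have $|\Phi|\leq\gamma(\Phi)$ pointwise, and taking tensor products shows that $\gamma(\Phi\Phi')\leq\gamma(\Phi)\gamma(\Phi')$ for pointwise products. Moreover, $\gamma(\Phi)$ does not increase if we permute $G$, or if we multiply $\Phi$ by a function of $u$ with values in $[0,1]$.

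\begin{defi}\label{defi:mixing}
The pair $(G,S)$ is \emph{$\eta$-mixing} if every function $\Phi\colon G\times S\to\mathbb{R}$ satisfies
\begin{equation}\label{eq:mixing}
  \E_{y\in G}\big(\E_{u\in S}\Phi(yu,u)-\E\Phi\big)^2\leq\eta^2\gamma(\Phi)^2,
\end{equation}
and the same holds with $uy$ in place of $yu$.
\end{defi}

Section~\ref{sec:instance} gives such pairs with $S$ much smaller than $G$. Until then, we fix an $\eta$-mixing pair. The analysis has three steps: we treat one position, then a fixed sequence of queries and answers, and finally an adaptive player.

\subsection{A single position}
A \emph{weight} at position $j$ is a function
\begin{equation*}
  W_j(K,u,v,w)=Q(u,v,w)\,R(v\ast_jK,u,w),
\end{equation*}
where $Q$ and $R$ take values in $[0,1]$. Here, $u,v,w$ stand for $s_{j-1},s_j,s_{j+1}$. The weight acts on functions $F\colon G\times S\times S\to\mathbb{R}$ by
\begin{equation*}
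  (T_jF)(K,v,w)=\E_u\,W_j(K,u,v,w)F(K,u,v).
\end{equation*}
We measure such functions in two ways. First, we put $\|F\|_\ast=\max_w\|F(\cdot,\cdot,w)\|_2$. Second, we put $\gamma_j(F)=\max_w\gamma(\Phi_w)$, where $\Phi_w$ is defined by $\Phi_w(v\ast_jK,v)=F(K,v,w)$. Clearly, $\|F\|_\ast\leq\gamma_j(F)$.

The next proposition is the reason that leakage does not accumulate. Up to a small error, the larger of the two norms after a step is bounded by the smaller one before it.

\begin{prop}\label{prop:step}
For every weight $W_j$ and every $F$, there is a function $F'$ with
\begin{equation*}
  \gamma_j(F')\leq\|F\|_\ast
  \quad\text{and}\quad
  \|T_jF-F'\|_\ast\leq\sqrt{\eta}\,\gamma_{j-1}(F).
\end{equation*}
\end{prop}
\begin{IEEEproof}
We assume that $j$ is odd; the other case follows by exchanging left and right. Put $g=\gamma_{j-1}(F)$, and write $F(K,u,v)=\Phi_v(Ku,u)$ with $\gamma(\Phi_v)\leq g$. We construct $F'$ separately for each $w$, so fix $w$ and define
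\begin{equation*}
  A_v(x,u)=Q(u,v,w)\,\Phi_v(v^{-1}x,u).
\end{equation*}
Then $\gamma(A_v)\leq g$ and $\|A_v\|_2\leq\|F\|_\ast$. With $y=vK$, we have $Ku=v^{-1}(yu)$, so $(T_jF)(K,v,w)$ equals
\begin{equation*}
  p_y(v)=\E_u\,R(y,u,w)A_v(yu,u).
\end{equation*}
Consider the Gram matrices
\begin{align*}
  \Gamma_y(v,v')&=\E_u\,A_v(yu,u)A_{v'}(yu,u),\\
  \Gamma(v,v')&=\E_{x,u}\,A_v(x,u)A_{v'}(x,u).
\end{align*}
Applying~\eqref{eq:mixing} to each product $A_vA_{v'}$ and averaging over $v$ and $v'$ gives
\begin{equation}\label{eq:gram}
  \E_y\|\Gamma_y-\Gamma\|_2^2\leq\eta^2g^4.
\end{equation}

Let $\mathcal{C}$ be the compact, convex set of functions $v\mapsto\langle\xi,A_v\rangle$, where $\xi\colon G\times S\to\mathbb{R}$ has $\|\xi\|_2\leq1$. Let $p'_y$ be the point of $\mathcal{C}$ nearest to $p_y$, and set $F'(K,v,w)=p'_{vK}(v)$. Since $p'_y(v)=\langle\xi_y,A_v\rangle$ with $\|\xi_y\|_2\leq1$, we have $\gamma_j(F')\leq\|F\|_\ast$.

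It remains to bound the error. For $\varphi\colon S\to\mathbb{R}$, write $\Gamma[\varphi]=\E_{v,v'}\varphi(v)\varphi(v')\Gamma(v,v')$, and similarly for $\Gamma_y$. The maximum of $\langle\varphi,\cdot\rangle$ on $\mathcal{C}$ is $\|\E_v\varphi(v)A_v\|_2=\Gamma[\varphi]^{1/2}$. Also, $\langle\varphi,p_y\rangle\leq\Gamma_y[\varphi]^{1/2}$ by the Cauchy--Schwarz inequality in $u$. If $p_y\neq p'_y$, let $\varphi$ be the unit vector in the direction of $p_y-p'_y$. The maximum on $\mathcal{C}$ is then attained at $p'_y$, and hence
\begin{align*}
  \|p_y-p'_y\|_2&\leq\Gamma_y[\varphi]^{1/2}-\Gamma[\varphi]^{1/2}\\
  &\leq\big|\Gamma_y[\varphi]-\Gamma[\varphi]\big|^{1/2}\leq\|\Gamma_y-\Gamma\|_2^{1/2}.
\end{align*}
Now~\eqref{eq:gram} gives $\E_y\|p_y-p'_y\|_2^2\leq\eta g^2$. This proves the claim, as $(K,v)\mapsto(vK,v)$ is a bijection.
\end{IEEEproof}

\subsection{A fixed transcript}
The probability of a fixed transcript is an average of a product of $L$ weights. It may be exponentially small in $L$, so an additive error such as $L\sqrt\eta$ would be of no use. Instead, we bound the dependence on $K$ by the effect of increasing every weight slightly. We abbreviate $W_j(K,s_{j-1},s_j,s_{j+1})$ to $W_j$, and write $\E_s$ for the average over all masks.

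\begin{prop}\label{prop:fixed}
Let $W_1,\ldots,W_L$ be weights, let $0<\zeta\leq1$, and put
\begin{equation*}
  Z(K)=\E_s\prod_{j=1}^LW_j,\quad
  D(K)=\E_s\prod_{j=1}^L(W_j+\zeta)-Z(K).
\end{equation*}
There are a number $\nu$ and a set $B\subseteq G$ of density at most $256L\eta\zeta^{-12}$ such that $|Z(K)-\nu|\leq D(K)$ for all $K\notin B$.
\end{prop}
\begin{IEEEproof}
Let $F_0=1$, and obtain $F_j$ from $F_{j-1}$ by Proposition~\ref{prop:step}. Put $e_j=T_jF_{j-1}-F_j$, $g_j=\gamma_j(F_j)$, and $\nu=\E F_L$. Then $g_0=1$,
\begin{equation}\label{eq:recursion}
  g_j\leq\|F_{j-1}\|_\ast\leq g_{j-1},
  \quad\text{and}\quad\|e_j\|_\ast\leq\sqrt\eta\,g_{j-1}.
\end{equation}
Let $w_j$ attain the maximum in $\|F_j\|_\ast$, and put $\theta=\zeta^6/8$. We let $B$ consist of those $K$ that violate at least one of
\begin{align}
  \|e_j(K,\cdot,\cdot)\|_2&\leq\theta g_{j-1},\label{eq:a}\\
  \|e_j(K,\cdot,w_j)\|_2&\leq\theta g_{j-1},\label{eq:b}\\
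  \big|\|F_j(K,\cdot,w_j)\|_2-\|F_j\|_\ast\big|&\leq\theta g_j,\label{eq:c}\\
  |\E_{v,w}F_L(K,v,w)-\nu|&\leq\theta g_L,\label{eq:d}
\end{align}
where $1\leq j\leq L$. In each inequality, the mean square over $K$ of the left-hand side is at most $\eta/\theta^2$ times the square of the right-hand side. For~\eqref{eq:a} and~\eqref{eq:b}, this follows from~\eqref{eq:recursion}. For~\eqref{eq:c}, let $\Phi_w$ be the functions defining $\gamma_j(F_j)$. Mixing applied to $\Phi_{w_j}^2$ gives
\begin{equation*}
  \E_K\big|\|F_j(K,\cdot,w_j)\|_2^2-\|F_j\|_\ast^2\big|\leq\eta g_j^2,
\end{equation*}
and we use that $(x-x')^2\leq|x^2-x'^2|$ for $x,x'\geq0$. For~\eqref{eq:d}, we apply mixing to each $\Phi_w$ with $j=L$, and average over $w$. There are at most $4L$ inequalities, so Markov's inequality bounds the density of $B$ by $4L\eta/\theta^2=256L\eta\zeta^{-12}$.

Now fix $K\notin B$, and write
\begin{equation*}
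  Z_{a,i}=\E_s\prod_{a\leq j\leq i}W_j,\qquad
  Z_i^+=\E_s\prod_{1\leq j\leq i}(W_j+\zeta),
\end{equation*}
where empty products equal $1$. Further, let
\begin{equation*}
  \Delta_i=\|(T_i\cdots T_1F_0-F_i)(K,\cdot,\cdot)\|_1.
\end{equation*}
The function $(T_i\cdots T_1F_0)(K,\cdot,\cdot)$ is non-negative with mean $Z_{1,i}$. We prove by induction on $i$ that
\begin{align}
  g_i&\leq2Z^+_{i-3}&&(0\leq i\leq L),\label{eq:I}\\
  \Delta_i+\theta g_i&\leq Z_i^+-Z_{1,i}&&(1\leq i\leq L).\label{eq:II}
\end{align}
This suffices, since $|Z(K)-\nu|\leq\Delta_L+\theta g_L$ by~\eqref{eq:d}.

We first consider~\eqref{eq:I}. It holds for $i\leq3$ because $g_i\leq1$. For $i\geq4$, we have
\begin{equation*}
  F_{i-1}=T_{i-1}T_{i-2}F_{i-3}-T_{i-1}e_{i-2}-e_{i-1}.
\end{equation*}
Evaluate this at $(K,\cdot,w_{i-1})$. In the first term, both masks of $F_{i-3}$ have been averaged out, so the term is pointwise at most $\|F_{i-3}(K,\cdot,\cdot)\|_1$ in absolute value. This is at most $Z_{1,i-3}+\Delta_{i-3}\leq Z^+_{i-3}$ by~\eqref{eq:II}. The second term has $2$-norm at most $\|e_{i-2}(K,\cdot,\cdot)\|_2$. Therefore, \eqref{eq:recursion}--\eqref{eq:c} give
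\begin{equation*}
  g_i\leq\|F_{i-1}\|_\ast\leq Z^+_{i-3}+3\theta g_{i-3}.
\end{equation*}
By induction, $g_{i-3}\leq2Z^+_{i-6}\leq2\zeta^{-3}Z^+_{i-3}$. As $6\theta\zeta^{-3}\leq1$, we obtain~\eqref{eq:I}.

For~\eqref{eq:II}, we use the identity
\begin{equation*}
  T_i\cdots T_1F_0-F_i=\sum_{j=1}^iT_i\cdots T_{j+1}e_j.
\end{equation*}
In the $j$'th term, we bound $W_{j+1}$ and $W_{j+2}$ by $1$. The later weights do not involve $s_j$ or $s_{j+1}$, so at $K$ the term has $1$-norm at most $\|e_j(K,\cdot,\cdot)\|_1Z_{j+3,i}$. By~\eqref{eq:a} and~\eqref{eq:I},
\begin{align}
  \Delta_i+\theta g_i&\leq\sum_{j=1}^{i+1}\theta g_{j-1}Z_{j+3,i}\nonumber\\
  &\leq\frac14\sum_{j=1}^{i+1}\zeta^6Z^+_{j-4}Z_{j+3,i}.\label{eq:sum}
\end{align}
On the other hand, telescoping gives $Z_i^+-Z_{1,i}=\sum_{k=1}^iI_k$, where
\begin{equation*}
  I_k=\E_s\Big[\prod_{1\leq l<k}(W_l+\zeta)\cdot\zeta\cdot\prod_{k<l\leq i}W_l\Big].
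\end{equation*}
Given $j$, take $k=\min\{j+2,i\}$. At most six factors of $I_k$ have indices in $\{j-3,\ldots,k\}$, and each is at least $\zeta$. The factors before these and the factors after these depend on disjoint sets of masks. Hence, $I_k\geq\zeta^6Z^+_{j-4}Z_{j+3,i}$. Each $k$ arises from at most four values of $j$, so~\eqref{eq:sum} implies~\eqref{eq:II}.
\end{IEEEproof}

\subsection{Adaptive queries}
The exceptional set in Proposition~\ref{prop:fixed} depends on the transcript, which in turn depends on $K$. We deal with this by stopping the player just before $K$ can become exceptional. The need to keep the cost of an approximation local under adaptive queries also arises in~\cite{Kazana}.

\begin{thm}\label{thm:game}
Let $\sigma\geq1$, and let $(G,S)$ be $\eta$-mixing with
\begin{equation*}
  \log(1/\eta)\geq12\ell+14\big(\sigma+\log(L\ell)\big)+59.
\end{equation*}
For a deterministic player in the leakage game with budget $\ell$, let $P_K$ be the distribution of the answers given $K$, and let $\bar P=\E_KP_K$. Then $\E_K\SD(P_K,\bar P)\leq2^{-\sigma}$.
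\end{thm}
\begin{IEEEproof}
By adding constant queries, we may regard the player as a complete binary tree of depth $L\ell$ with $\ell$ queries to each position on every branch. For a node $\tau$ of the tree, let $W_j^\tau$ be the indicator that the queries to position $j$ on the way to $\tau$ have the answers leading to $\tau$. The probability of reaching $\tau$ given $K$ is $Z_\tau(K)=\E_s\prod_jW_j^\tau$.

The functions $W_j^\tau$ are weights. If permutations were chosen on the way to $\tau$, this holds after substituting $\pi_j(s_j)$ for $s_j$. The permutations are determined by $\tau$, so the substitution does not affect $\E_s$. We apply Proposition~\ref{prop:fixed} with $\zeta=2^{-\ell-\sigma-4}/L$ to obtain $D_\tau$ and a set $B_\tau$ of density at most $\mu=256L\eta\zeta^{-12}$. At the root, $Z_\tau=1$, and we take $B_\tau=\emptyset$.

Let $\mathcal{P}$ be a set of nodes, none of which is an ancestor of another. Fix $K$, the initial masks, and $J\subseteq\{1,\ldots,L\}$. The nodes with $\prod_{j\notin J}W_j^\tau=1$ form a subtree that only branches at queries to positions in $J$. At most $2^{\ell|J|}$ of them can therefore belong to $\mathcal{P}$. Expanding the product in $D_\tau$ gives
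\begin{equation*}
  \sum_{\tau\in\mathcal{P}}D_\tau(K)\leq\sum_{J\neq\emptyset}(\zeta2^\ell)^{|J|}=(1+\zeta2^\ell)^L-1\leq2^{-\sigma-3}.
\end{equation*}
Consequently, if $K,K'\notin B_\tau$ for all $\tau\in\mathcal{P}$, then
\begin{equation}\label{eq:antichain}
  \sum_{\tau\in\mathcal{P}}|Z_\tau(K)-Z_\tau(K')|\leq2^{-\sigma-2}.
\end{equation}

For an internal node $\tau$, let $\chi_\tau$ be the indicator of the union of the sets $B$ of its two children, so $\E\chi_\tau\leq2\mu$. Given $K$ and $K'$, stop each branch at the first node that is a leaf or has $\chi_\tau(K)+\chi_\tau(K')>0$. The set $\mathcal{P}$ of stopping nodes satisfies the condition for~\eqref{eq:antichain}.

Recall that $\SD(P_K,P_{K'})$ is the sum over all leaves of $\max\{Z_\tau(K)-Z_\tau(K'),0\}$. The leaves below an internal node $\tau\in\mathcal{P}$ contribute at most
\begin{equation*}
  Z_\tau(K)\leq|Z_\tau(K)-Z_\tau(K')|+\min\{Z_\tau(K),Z_\tau(K')\}.
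\end{equation*}
Since $\chi_\tau(K)=1$ or $\chi_\tau(K')=1$ at such a node, we get
\begin{multline*}
  \SD(P_K,P_{K'})\leq2^{-\sigma-2}\\
  +\sum_\tau\big(Z_\tau(K)\chi_\tau(K')+Z_\tau(K')\chi_\tau(K)\big),
\end{multline*}
where the sum is now over all internal nodes. Average this over independent, uniform $K$ and $K'$. The values $Z_\tau(K)$ add up to $1$ on each level of the tree, so the sum has expectation at most
\begin{equation*}
  4\mu L\ell=2^{12\ell+12\sigma+58}L^{14}\ell\,\eta\leq2^{-\sigma-1}.
\end{equation*}
The theorem follows by convexity of the statistical distance.
\end{IEEEproof}

\subsection{A specific instantiation}\label{sec:instance}
Let $m\geq1$, let $d\geq2$ be even, and put $q=2^{md}$ and $G=\mathrm{SL}_2(\mathbb{F}_q)$. We use two known results.

First, Morgenstern~\cite[Thm.\,5.13]{Morgenstern} constructs an explicit symmetric set $S\subseteq G$ of size $2^m+1$ whose Cayley graph is a connected, non-bipartite Ramanujan graph. Thus, every non-trivial eigenvalue of its normalised adjacency matrix has absolute value at most $\lambda=2^{1-m/2}$. Every irreducible representation occurs in the regular representation, so any unitary representation $\psi$ of $G$ satisfies
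\begin{equation}\label{eq:expander}
  \|\E_{u\in S}\psi(u)-\E_{x\in G}\psi(x)\|_{\mathrm{op}}\leq\lambda.
\end{equation}

Second, every non-trivial irreducible representation of $G$ has dimension at least $(q-1)/2$. The convolution inequality of Gowers~\cite{Gowers} and Babai, Nikolov, and Pyber~\cite{BNP} then states that for $\varphi,a\colon G\to\mathbb{R}$ with $\E a=0$,
\begin{equation}\label{eq:bnp}
  \E_{x\in G}\big(\E_y\varphi(y)a(yx)\big)^2\leq\frac{2}{q-1}\|\varphi\|_2^2\|a\|_2^2.
\end{equation}

\begin{prop}\label{prop:mixing}
The pair $(G,S)$ is $\eta$-mixing for $\eta=2^{1-m/4}$.
\end{prop}
\begin{IEEEproof}
Write $\Phi(x,u)=\langle\alpha(x),\beta(u)\rangle$ with $\|\alpha(x)\|\leq1$ and $\|\beta(u)\|\leq\gamma(\Phi)$. Let $a_k\colon G\to\mathbb{R}$ be the coordinates of $\alpha_0=\alpha-\E\alpha$. They have mean zero, and $\sum_k\|a_k\|_2^2\leq1$. We must bound the $2$-norm of $f(y)=\E_u\langle\alpha_0(yu),\beta(u)\rangle$.

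Let $\psi$ be the right regular representation, $(\psi(x)a)(y)=a(yx)$. For any $\varphi$ with $\|\varphi\|_2=1$, the Cauchy--Schwarz inequality gives
\begin{equation*}
  \langle\varphi,f\rangle^2\leq\gamma(\Phi)^2\sum_k\E_{u\in S}\langle\varphi,\psi(u)a_k\rangle^2.
\end{equation*}
Observe that $\langle\varphi,\psi(u)a_k\rangle^2=\langle\varphi\otimes\varphi,(\psi\otimes\psi)(u)(a_k\otimes a_k)\rangle$. Applying~\eqref{eq:expander} to $\psi\otimes\psi$ and then using~\eqref{eq:bnp}, we obtain
\begin{equation*}
  \E_{u\in S}\langle\varphi,\psi(u)a_k\rangle^2\leq\Big(\lambda+\frac2{q-1}\Big)\|a_k\|_2^2\leq\eta^2\|a_k\|_2^2.
\end{equation*}
Summing over $k$ proves~\eqref{eq:mixing}. The version with $uy$ follows by applying~\eqref{eq:mixing} to $(x,u)\mapsto\Phi(x^{-1},u^{-1})$, since $S$ is symmetric.
\end{IEEEproof}

Hence, Theorem~\ref{thm:game} applies when $m$ equals
\begin{equation}\label{eq:m}
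  m(\ell,\sigma)=48\ell+56\big(\sigma+\lceil\log(L\ell)\rceil\big)+240.
\end{equation}
The important point is that this does not depend on $d$. A mask is described by $m+1$ bits, while the element $K$ that it protects can be arbitrarily long.

\section{Two protocols for PRA}
We now combine Theorem~\ref{thm:game} with the usual way of handling corrupted paths, which is to compare hash values in public and discard the paths where they differ~\cite{FW,Shi,CP}.

Fix an integer security parameter $\sigma\geq1$, and put
\begin{equation*}
  \kappa=\sigma+\lceil\log(8n^2LN)\rceil.
\end{equation*}
For a string $x$ of at most $N$ bits, cut $x$ into blocks $x_0,x_1,\ldots\in\mathbb{F}_{2^\kappa}$, padding the last with zeros, and let $H_z(x)=\sum_ax_az^a$ for $z\in\mathbb{F}_{2^\kappa}$. For uniform $z$, two different strings of equal length collide with probability at most $N2^{-\kappa}$. Let $\operatorname{tail}(x)$ be $x$ without its first block. For every $z$, the map $x\mapsto(H_z(x),\operatorname{tail}(x))$ is a bijection on strings of a fixed length of at least $\kappa$ bits.

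We identify $K\in G$ with a string of $3md$ bits, namely its first row together with $K_{21}$ if $K_{11}\neq0$, and with $K_{22}$ otherwise. Since $|G|=q^3-q$, a uniform $K$ is within distance $q^{-2}$ of a uniform string. Finally, let $M$ be an $(n-t)\times n$ Vandermonde matrix with distinct evaluation points over the field with $2^{3md-\kappa}$ elements. Any $n-t$ of its columns are linearly independent.

Each protocol below specifies $m\geq\kappa$, as well as a bound $N_0$ on the traffic per path link other than $X_j$. We let $d$ be the largest even integer with $3md+N_0\leq N$. The key length is then
\begin{equation}\label{eq:length}
  (n-t)(3md-\kappa)\geq(n-t)(N-N_0-6m-\kappa).
\end{equation}
We may assume $\ell\leq N$ and $d\geq2$, since the bounds that we claim are otherwise negative. All implied constants are absolute.

\subsection{Relays that erase once}
\begin{figure*}[t]
  \small
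  \rule{\linewidth}{1.5pt}
  \begin{center}\textbf{Protocol~\ref{prot:erase}}\end{center}
  \begin{enumerate}
    \item On each path independently, node $j\in\{0,\ldots,L+1\}$ samples a uniform mask $s_j\in S$ and sends it to its neighbours on the path. Every relay then erases its own mask, keeping only $s_{j-1}$ and $s_{j+1}$.
    \item For each path $i$, Alice samples a uniform $K_i\in G$ and sends $X_0=s_1K_is_0$, using the masks of that path. The relays apply~\eqref{eq:update}. Bob removes $s_L$ and $s_{L+1}$ from the element that he receives, and calls the result $\tilde K_i$.
    \item Bob samples a uniform $z\in\mathbb{F}_{2^\kappa}$, and sends $z$ and $H_z(\tilde K_1),\ldots,H_z(\tilde K_n)$ over the public channel.
    \item Alice announces $\mathcal{T}=\{i\mid H_z(K_i)=H_z(\tilde K_i)\}$ over the public channel. She outputs the product of $M$ and the vector whose $i$'th entry is $\operatorname{tail}(K_i)$ for $i\in\mathcal{T}$ and $0$ otherwise. Bob does the same using the $\tilde K_i$.
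  \end{enumerate}
  \rule{\linewidth}{1.5pt}
  \caption{PRA in the erasure model for $t<n$. A missing or malformed message is replaced by a fixed valid one.}
  \label{prot:erase}
\end{figure*}

Our solution for the erasure model is given in Figure~\ref{prot:erase}.\footnote{Suppose that the links are implemented by one-time pads from QKD. The proof also covers leakage of these pads, provided that the pads for Step~1 are erased together with $s_j$, and that those for Step~2 are generated afterwards. Indeed, the ciphertexts can be sampled in advance, and each pad is then a known function of the message that it encrypts.}

\begin{thm}\label{thm:erase}
In the erasure model, Protocol~\ref{prot:erase} is $(2^{-\sigma},2^{-\sigma})$-secure for every $t<n$ and $L\geq1$, with key length
\begin{equation*}
  b\geq(n-t)\big(N-384\ell-O(\sigma+\log(nLN))\big).
\end{equation*}
\end{thm}
\begin{IEEEproof}
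Take $m=m(\ell,2\kappa)=48\ell+O(\kappa)$. Each link carries two masks, so $N_0=2(m+1)$, and the key length follows from~\eqref{eq:length}. The outputs can only differ if $K_i\neq\tilde K_i$ for some $i\in\mathcal{T}$. Since $z$ is sampled after all $\tilde K_i$ are fixed, this has probability at most $nN2^{-\kappa}$.

For privacy, fix an honest path $i$, and note that $i\in\mathcal{T}$ always holds. Fix all randomness $\omega$ other than $K=K_i$ and the masks of path $i$. Thus, $\omega$ includes $z$, the coins of $\mathcal{A}$, and the randomness of the other paths. For each $a\in\mathbb{F}_{2^\kappa}$, define a player in the leakage game who simulates the execution, using $a$ as the hash value of path $i$. A query to relay $(i,j)$ becomes a query to the mask view if it is made before the erasure, and to the key view otherwise. Everything else that $\mathcal{A}$ sees is computed from $\omega$, $a$, and the answers. The simulation is exact when $a=H_z(K)$.

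Let $P_K^a$ and $\bar P^a$ be the distributions in Theorem~\ref{thm:game} for this player. Then
\begin{equation*}
  \E_K\SD\big(P_K^{H_z(K)},\bar P^{H_z(K)}\big)\leq\sum_a\E_K\SD(P_K^a,\bar P^a)\leq2^{-\kappa}.
\end{equation*}
At a cost of $2^{-\kappa}$ in statistical distance, we may therefore let the answers depend on $K$ only through $H_z(K)$. At a further cost of $q^{-2}\leq2^{-\kappa}$, we may replace $K$ by a uniform string. After these changes, $\operatorname{tail}(K)$ is uniform and independent of the view. Returning to the true distribution of the view at most doubles the cost. Averaging over $\omega$, we conclude that replacing $\operatorname{tail}(K_i)$ by an independent, uniform string changes the joint distribution of $V$ and all $n$ tails by at most $4\cdot2^{-\kappa}$.

We make this replacement for one honest path at a time, at a total cost of at most $4n2^{-\kappa}\leq2^{-\sigma}$. At least $n-t$ entries of Alice's vector are then uniform and independent of $V$ and the other entries. By the choice of $M$, her output is uniform and independent of $V$.
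\end{IEEEproof}

Taking $\ell=\lfloor\rho N\rfloor$ and $\sigma=\lceil\sqrt N\rceil$, Theorem~\ref{thm:erase} and Proposition~\ref{prop:upper} give~\eqref{eq:main}. This remains true if $L$ grows with $N$, as long as $\log L=o(N)$. When no relay is corrupted, we also obtain an approximate max-flow min-cut theorem for arbitrary topologies.

\begin{cor}
Consider any network of $N$-bit links with $L$ relays in total, and let $n$ be the least number of links whose removal separates Alice from Bob. Suppose that no relay is corrupted, that every relay leaks $\ell$ bits, and that relays can erase. Then there is a $(2^{-\sigma},2^{-\sigma})$-secure protocol with
\begin{equation*}
  b\geq n\big(N-384\ell-O(\sigma+\log(nLN))\big),
\end{equation*}
while every $(\varepsilon,\delta)$-secure protocol has $b\leq nN+c$ even without leakage.
\end{cor}
\begin{IEEEproof}
By Menger's theorem, there are $n$ edge-disjoint simple paths, and we run Protocol~\ref{prot:erase} on these with $t=0$. A relay may lie on several paths, but when path $i$ is analysed, its data from the other paths are determined by $\omega$. The proof of Theorem~\ref{thm:erase} therefore still applies. The upper bound follows from the list argument of Section~\ref{sec:bounds} applied to a minimum cut.
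\end{IEEEproof}

\subsection{Relays that never erase}
\begin{figure*}[t]
  \small
  \rule{\linewidth}{1.5pt}
  \begin{center}\textbf{Protocol~\ref{prot:cross}}\end{center}
  \begin{enumerate}
    \item For every path $i$, every helper $h$ of $i$, and every $j\in\{1,\ldots,L\}$, relay $(h,j)$ samples a uniform $r_{ihj}\in S$. It sends one copy to $(i,j-1)$ via $(h,j-1)$, and one copy to $(i,j+1)$ via $(h,j+1)$. The last hop is omitted when the recipient is Alice or Bob. For each path $i$, Alice also sends a uniform mask $s_0$ to $(i,1)$, and Bob sends a uniform mask $s_{L+1}$ to $(i,L)$.
    \item For every $i$ and every $j\in\{1,\ldots,L\}$, node $(i,j-1)$ samples a fresh $z_{ij}\in\mathbb{F}_{2^\kappa}$. It sends $z_{ij}$ and the values of $H_{z_{ij}}$ on its copies of the $r_{ihj}$ to $(i,j+1)$ via $(i,j)$. The recipient returns, by the same route, the set of helpers for which its own copies have the same hash values. Each of the two nodes defines the mask $s_j$ of path $i$ as the sum of its copies from these helpers.
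    \item The nodes carry out Steps 2--4 of Protocol~\ref{prot:erase}.
  \end{enumerate}
  \rule{\linewidth}{1.5pt}
  \caption{PRA in the cross-linked model for $t\leq n-2$. The helpers of path $i$ are the paths $i+1,\ldots,i+t+1$ modulo $n$. Sums of masks refer to a fixed identification of $S$ with the integers modulo $|S|$. A missing or malformed message is replaced by a fixed valid one.}
  \label{prot:cross}
\end{figure*}

Without erasures, the mask $s_j$ must reach nodes $j-1$ and $j+1$ without passing through relay $j$. In Figure~\ref{prot:cross}, it is supplied jointly by $t+1$ other paths, at least one of which is honest. By Proposition~\ref{prop:message}, the resulting condition $t\leq n-2$ is necessary.

\begin{thm}\label{thm:cross}
In the cross-linked model, Protocol~\ref{prot:cross} is $(2^{-\sigma},2^{-\sigma})$-secure for every $t\leq n-2$ and $L\geq1$, with key length
\begin{equation*}
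  b\geq(n-t)\big(N-192(t+4)\ell-O((t+1)\kappa)\big).
\end{equation*}
Each link between two paths carries only $O(\ell+\kappa)$ bits.
\end{thm}
\begin{IEEEproof}
Take $m=m(2\ell+\kappa,2\kappa)=96\ell+O(\kappa)$. A link between two paths carries at most four masks, and $4(m+1)\leq 6m\leq N$. A path link carries at most $2(t+1)$ masks, and it takes part in at most two of the exchanges in Step~2, each of at most $3(t+1)\kappa$ bits. Hence, we may take $N_0=2(t+1)(m+1+3\kappa)$ in~\eqref{eq:length}, which gives the key length.

Consider a modified execution in which, on every honest path, node $(i,j+1)$ uses the value of $s_j$ computed by node $(i,j-1)$. It agrees with the real execution unless two different copies have the same hash value on an honest path. Each $z_{ij}$ is sampled after the copies have been delivered, so this has probability at most $n^2LN2^{-\kappa}\leq2^{-\sigma-3}$. It therefore suffices to show that both errors are at most $2^{-\sigma-1}$ in the modified execution. For reliability, the bound $nN2^{-\kappa}$ holds as before.

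For privacy, fix an honest path $i$ and an honest helper $h$ of $i$. We use the leakage game with budget $2\ell+\kappa$, with $K=K_i$, and with initial masks $s_0,r_{ih1},\ldots,r_{ihL},s_{L+1}$. All other randomness is fixed as $\omega$. The player spends $\kappa$ queries to the mask view at position $j$ to learn $H_{z_{ij}}(r_{ihj})$. It then knows all messages in Step~2, and it knows all copies from the other helpers, since these are determined by $\omega$ and the actions of $\mathcal{A}$. The only relay memories that it cannot compute are those on paths $i$ and $h$.

Given what the player knows, the memory of $(h,j)$ is always a function of the mask view at position $j$. Until the end of Step~2, so is the memory of $(i,j)$. Helper $h$ is always accepted, so at that point $s_j=r_{ihj}+o_j$ for offsets $o_j$ known to the player. It chooses these translations as its permutations, leaving $s_0$ and $s_{L+1}$ unchanged. From then on, the memory of $(i,j)$ is a function of the key view. Thus, the queries to $(h,j)$ and $(i,j)$ use at most $2\ell$ further queries at position $j$.

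The rest of the proof of Theorem~\ref{thm:erase} now applies without change, and bounds the privacy error of the modified execution by $4n2^{-\kappa}\leq2^{-\sigma-1}$.
\end{IEEEproof}

Comparing with Proposition~\ref{prop:message}, we see that in the cross-linked model with $t\leq n-2$, random keys have a strictly higher rate than chosen messages whenever
\begin{equation*}
  0<\rho<\frac{1}{192(t+4)(n-t)}.
\end{equation*}
Without leakage, the two rates are equal, since a key can be used as a one-time pad on the public channel. With leakage, the ciphertext allows the adversary to ask a relay whether a candidate message is consistent with its memory.

\section{Conclusion and open problems}
We have shown that key agreement over long relay paths does not require any relay to be free of leakage. Against classical leakage that ends before the key is used, a single erasure per relay reduces the loss on each honest path from $L\ell$ to $\Theta(\ell)$ bits, up to logarithmic terms, for any number $t<n$ of corrupted paths. When $t\leq n-2$, low-rate links between the paths can replace the erasure, with a loss of $O((t+1)\ell)$.

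The constants in~\eqref{eq:main} are far apart, and our lower bound is only positive for $\rho<1/384$. It would be interesting to know whether a rate independent of $L$ can be positive for all $\rho<1/2$, and whether the loss in Theorem~\ref{thm:cross} must grow with $t$. We also do not know if the bound $n-t-1$ for chosen messages is approached, uniformly in $L$, as $\rho\to0$.

Finally, our proof uses that the probability of a transcript is an average of products of non-negative local weights. Relays that leak qubits, possibly entangled with a system held by the adversary, would require a different argument.

\end{document}
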